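\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}

\title{A Short Proof of the Capacity of Private Information Retrieval\\ with a Cache Known to the Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
A user wants one of $K$ independent $L$-bit messages, replicated on $N$ non-colluding databases, and must hide its choice from each database. It holds a cache of $SL$ bits, which is an arbitrary function of the messages and is known to the databases. Tandon proved that, as $L\to\infty$, the optimal download per message bit is $(1-\frac{S}{K})(1+\frac1N+\cdots+\frac1{N^{K-1}})$. His converse averages a bound over all $K!$ orderings of the messages and then applies Han's inequality. We show that one ordering suffices: always take next the message that is most uncertain given the cache and the messages already taken. The conditional entropies are then non-increasing, as are their weights $1,\frac1N,\frac1{N^2},\ldots$ in the bound, so their weighted mean is at least their plain mean. This gives the converse. The proof is self-contained, including achievability.
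\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor, Goldreich, Kushilevitz and Sudan \cite{Chor}, each of $N$ databases holds the same $K$ messages. A user sends one query to each database and must recover a chosen message from the answers, while no single database learns which message was chosen. Sun and Jafar \cite{SunJafar} showed that, for long messages, the least possible download per message bit is
\begin{align}\label{c}
c\triangleq 1+\frac1N+\cdots+\frac1{N^{K-1}}.
\end{align}

Tandon \cite{Tandon} gave the user a cache of the size of $S$ messages, with arbitrary contents known to the databases, and proved that the cost becomes $(1-S/K)c$. The difficulty is in the converse, because given the cache the messages may be dependent and may have unequal entropies. His proof first adapts the recursion of \cite{SunJafar} to obtain one lower bound for each ordering of the messages. It then averages the $K!$ bounds, rewrites the average in terms of the mean entropies of message subsets of each size, sums by parts, and compares those means by Han's inequality. We know of no other published proof.

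Bounds that depend on an ordering have since appeared in related problems. Chen, Wang and Jafar \cite{Chen} derived one for arbitrarily dependent messages, by a short form of the recursion, and noted that the ordering remains to be optimized. For independent messages of unequal lengths, Vithana, Banawan and Ulukus \cite{Semantic} sort by length. D{\ae}hli, Obead, Lin and Rosnes \cite{Daehli} order greedily by conditional entropy, as a numerical heuristic for private monomial computation. On the achievability side, Tian, Sun and Chen \cite{Tian} found a very simple optimal code, related to the earlier scheme of Shah, Rashmi and Ramchandran \cite{Shah}. Sun and Jafar \cite{LDC} gave a similar code whose download has a fixed size.

\textbf{Contribution of this work--} We prove Tandon's theorem, for all $N$, $K$, $S$ and arbitrary coded caches, without averaging over orderings and without Han's inequality. The observation is that the greedy ordering sorts the terms of the chain rule for the entropy of the messages given the cache. The bound for this one ordering therefore already reaches $(1-S/K)c$, by Chebyshev's sum inequality, whose proof is one line. This observation is the new step. The two lemmas below are known, and we prove them in full so that no PIR result is assumed. Lemma~\ref{Lem1} is essentially the code of \cite{Tian,LDC}. Lemma~\ref{Lem2} is the recursion of \cite{SunJafar,Tandon}, written with entropies as in \cite{Chen}; its short proof replaces both chains of mutual information inequalities in \cite{Tandon}.

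\section{Cache Aided PIR: Problem Statement}\label{model}

We use the model of \cite{Tandon}. The messages $W=(W_1,\ldots,W_K)$ are independent uniform $L$-bit strings, and each of the $N$ databases stores $W$. The cache $Z$ is any function of $W$, is known to the databases, and satisfies $H(Z)\le SL$, where $S\in[0,K]$.

To retrieve $W_k$, the user forms queries $Q^{[k]}=(Q^{[k]}_1,\ldots,Q^{[k]}_N)$ from its cache and its private randomness. It receives answers $A^{[k]}=(A^{[k]}_1,\ldots,A^{[k]}_N)$, where database $n$ computes $A_n^{[k]}$ from $Q_n^{[k]}$ and $W$. Thus
\begin{align}
I(W;Q^{[k]}|Z)&=0,\label{query}\\
H(A_n^{[k]}|Q_n^{[k]},W)&=0.\label{answer}
\end{align}
The user must decode $W_k$ with an error probability that vanishes as $L\to\infty$. By Fano's inequality, there is a $\delta=o(L)$ such that for every $k$
\begin{align}\label{decode}
H(W_k|A^{[k]},Q^{[k]},Z)\le\delta .
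\end{align}
Privacy means that what a database sees has the same distribution for every request: for all $n$, $j$ and $k$,
\begin{align}\label{privacy}
(Q_n^{[j]},A_n^{[j]},W,Z)\sim(Q_n^{[k]},A_n^{[k]},W,Z).
\end{align}
Let $D$ be the number of downloaded bits. It may be a worst-case or an expected number, since our scheme downloads a fixed number of bits and our converse uses only
\begin{align}\label{download}
D\ge H(A^{[k]}|Q^{[k]},Z)\quad\text{for every }k.
\end{align}
The optimal normalized download cost $D^*(S)$ is the infimum of $\liminf D/L$ over sequences of such schemes with $L\to\infty$. The capacity is $1/D^*(S)$.

Conditions (\ref{query}) and (\ref{download}) are not listed separately in \cite{Tandon}, but both are used there in deriving equation (15). The storage constraint is written there as $H(Z)=SL$, a case that our converse includes. Exact equality is possible for only countably many $S$. Our scheme has $H(Z)=SL-O(1)$ for every $S$, and attains equality when $S$ is rational and $L$ is suitably chosen.

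\section{Main Results and Insights}

We begin with a scheme that uses no cache. Put $B=(N-1)N^K$ if $N\ge2$, and $B=1$ if $N=1$.

\begin{Lem}\label{Lem1}
If $M$ is a multiple of $B$, then any one of $K$ replicated $M$-bit strings can be retrieved privately and without error by downloading exactly $cM$ bits.
\end{Lem}

\textit{Proof of Lemma \ref{Lem1}--} If $N=1$, then $c=K$ and the user downloads everything. Let $N\ge2$. Cut string $j$ into $B$ equal pieces $X_j(b,i)$, indexed by $b\in\mathbb{Z}_N^K$ and $i\in\mathbb{Z}_N\setminus\{0\}$, and put $X_j(b,0)=0$. On receiving a query $q\in\mathbb{Z}_N^K$, a database returns the bitwise sums
\begin{align}\label{sums}
X_1(b,q_1-b_1)\oplus\cdots\oplus X_K(b,q_K-b_K),\qquad b\in\mathbb{Z}_N^K,
\end{align}
except for the one with $b=q$, which the user knows to be zero.

To retrieve string $k$, the user draws $U$ uniformly from $\mathbb{Z}_N^K$ and sends $U+ne_k$ to database $n$, where $e_k$ is the $k$th unit vector. Whatever $k$ is, each query is uniform and independent of the data, so the scheme is private. For fixed $b$, the sum (\ref{sums}) at database $n$ is $X_k(b,U_k+n-b_k)\oplus V_b$, where $V_b$ does not depend on $n$. For $n\equiv b_k-U_k$ this sum is $V_b$ itself, and cancelling it from the other sums gives every $X_k(b,i)$. The download is $N(N^K-1)M/B=cM$ bits. \hfill$\square$

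\begin{Cor}\label{Cor1}
For every $S\in[0,K]$, we have $D^*(S)\le(1-S/K)c$.
\end{Cor}

This is the memory sharing of \cite{Tandon}. Cache the first $\lfloor SL/K\rfloor$ bits of each message, pad the rest with fewer than $B$ zeros to a multiple of $B$, and apply Lemma~\ref{Lem1}. The download is at most $c\,((1-S/K)L+B)$, which proves the corollary. If $S$ is rational, then infinitely many $L$ need no rounding or padding, and for these $H(Z)=SL$ and $D/L=(1-S/K)c$ exactly.

We now come to the theorem and its new proof.

\begin{Theo}[Tandon \cite{Tandon}]\label{Theorem1}
In the model of Section~\ref{model}, for all $N\ge1$, $K\ge1$ and $S\in[0,K]$,
\begin{align}
D^*(S)=\left(1-\frac SK\right)\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right).
\end{align}
\end{Theo}

\textit{Proof of Theorem \ref{Theorem1}--} By Corollary~\ref{Cor1}, only the lower bound remains. Fix a scheme. Its constraints do not depend on how the messages are numbered, so we may number them greedily: for $k=1,\ldots,K$ in turn, let $W_k$ be a remaining message of largest conditional entropy given
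\[
Y_{k-1}\triangleq(Z,W_1,\ldots,W_{k-1}).
\]
Put $h_k=H(W_k|Y_{k-1})$. By the choice of $W_k$, and because conditioning does not increase entropy, $h_k\ge H(W_{k+1}|Y_{k-1})\ge h_{k+1}$. With the chain rule, this gives
\begin{align}\label{sorted}
h_1\ge\cdots\ge h_K,\qquad h_1+\cdots+h_K=H(W|Z)\ge(K-S)L.
\end{align}
Privacy and decodability enter through the following lemma, which is proved in the Appendix.

\begin{Lem}\label{Lem2}
Let $a_k=H(A^{[k]}|Q^{[k]},Y_{k-1})$ for $1\le k\le K$, and let $a_{K+1}=0$. Then
\[
a_k\ge h_k-\delta+\frac{a_{k+1}}{N}\qquad(1\le k\le K).
\]
\end{Lem}

\textbf{Chebyshev's Sum Inequality--} If the real sequences $x_1,\ldots,x_K$ and $y_1,\ldots,y_K$ are both non-increasing, then
\begin{align}\label{cheb}
K\sum_k x_ky_k-\sum_k x_k\sum_k y_k=\sum_{j<k}(x_j-x_k)(y_j-y_k)\ge0 .
\end{align}

We now have
\begin{align}\label{final}
D\overset{(a)}{\ge}a_1
\overset{(b)}{\ge}\sum_{k=1}^K\frac{h_k-\delta}{N^{k-1}}
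\overset{(c)}{\ge}\frac cK\sum_{k=1}^K(h_k-\delta)
\overset{(d)}{\ge}c\left(1-\frac SK\right)L-c\,\delta .
\end{align}
Here $(a)$ is (\ref{download}), and $(b)$ applies Lemma~\ref{Lem2} for $k=1,\ldots,K$. Step $(c)$ is (\ref{cheb}) for the non-increasing sequences $x_k=h_k-\delta$ and $y_k=N^{-(k-1)}$, and $(d)$ is the second part of (\ref{sorted}). Dividing by $L$ and letting $L\to\infty$ completes the proof. \hfill$\square$

\medskip
A small example shows why the ordering matters. Let $K=N=2$ and $\delta=0$, and let the cache be one whole message, so that the bound to be proved is $D\ge 3L/4$. Taking the cached message first gives $(h_1,h_2)=(0,L)$, and step $(b)$ yields only $D\ge L/2$. The greedy ordering gives $(h_1,h_2)=(L,0)$ and $D\ge L$.

\section{Conclusions and Discussion}

A cache known to the databases leaves at least $(K-S)L$ bits of uncertainty, which the chain rule divides among the messages. The recursion charges the $k$th share at the rate $N^{-(k-1)}$. The greedy ordering charges the largest shares at the highest rates, so no cache can do better than an even division, which is what memory sharing provides. The greedy ordering need not give the best of the $K!$ bounds, and the proof does not require it to.

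The converse uses the independence of the messages and the size of the cache only in step $(d)$ of (\ref{final}). Hence, for any joint distribution of $(W,Z)$ on finite alphabets, every scheme satisfying (\ref{query})--(\ref{download}) obeys $D\ge c\,(H(W|Z)/K-\delta)$. The argument does need $Z$ to appear in the privacy constraint (\ref{privacy}), so it does not cover caches hidden from the databases.

\section{Appendix: Proof of Lemma \ref{Lem2}}

Write $Q=Q^{[k]}$, $A=A^{[k]}$ and $Y_k=(Y_{k-1},W_k)$. By (\ref{query}) and the chain rule, $I(W;Q|Y_j)=0$ for every $j$. In particular $H(W_k|Q,Y_{k-1})=h_k$, so (\ref{decode}) gives
\begin{align}\label{step1}
a_k=I(W_k;A|Q,Y_{k-1})+H(A|Q,Y_k)\ge h_k-\delta+H(A|Q,Y_k).
\end{align}
This settles the case $k=K$. For $k<K$,
\begin{align}
a_{k+1}&\overset{(a)}{\le}\sum_{n=1}^N H(A_n^{[k+1]}|Q_n^{[k+1]},Y_k)
\overset{(b)}{=}\sum_{n=1}^N H(A_n|Q_n,Y_k)\nonumber\\
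&\overset{(c)}{=}\sum_{n=1}^N H(A_n|Q,Y_k)\le N\,H(A|Q,Y_k).\label{step2}
\end{align}
Step $(a)$ uses subadditivity and drops some conditioning, and $(b)$ is the privacy constraint (\ref{privacy}). Step $(c)$ holds because, by (\ref{answer}),
\[
I(A_n;Q|Q_n,Y_k)\le I(W;Q|Q_n,Y_k)\le I(W;Q|Y_k)=0.
\]
Substituting (\ref{step2}) into (\ref{step1}) proves the lemma. \hfill$\square$

\end{document}
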